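\documentclass[11pt,reqno]{amsart}

\title[Continuous-Time Realizations]{The State Dimension of Regular Continuous-Time Realizations of the Discrete Hamilton--Jacobi Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Ld{L_{\rm d}}
\def\Jd{J_{\rm d}}
\def\eps{\varepsilon}
\def\defeq{\mathrel{\mathop:}=}
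\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
We determine, up to a constant factor, how many state variables must be added in the worst case to make a discrete Hamilton--Jacobi equation the exact sampling of a continuous-time optimal control problem.
We consider discrete Lagrangians on the $n$-torus with bounded Hessian and uniformly positive twist.
The continuous-time problem is required to be regular, meaning that its optimal trajectories can be chosen continuously in their endpoints.
We show that $n$ additional variables always suffice.
Our main result is that, for every $n\ge2$ and $\eps>0$, some real-analytic discrete Lagrangian with twist matrix within $\eps$ of the identity needs at least $\kappa n$ additional variables, where $\kappa>0$ depends only on $\eps$.
This lower bound assumes no convexity or smoothness of the continuous-time problem.
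It shows that Moser's interpolation theorem for twist maps cannot be extended to higher dimensions by regular realizations with $o(n)$ additional degrees of freedom.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Discrete Mechanics}
A discrete mechanical system is specified by a discrete Lagrangian $\Ld(x,y)$, the action of one step from $x$ to $y$.
The model example is the exact discrete Lagrangian of a continuous-time system, that is, the least action of a path that joins $x$ to $y$ in one time step~\cite{MaWe2001}.
The definitions of discrete mechanics do not require $\Ld$ to arise in this way, and yet the discrete theory runs closely parallel to the continuous one.
One would like to know whether a continuous-time system is always present in the background, and how large it has to be.

\subsection{Discrete Hamilton--Jacobi Theory and the Bellman Equation}
Ohsawa, Bloch, and Leok~\cite{OhBlLe2011} developed a Hamilton--Jacobi theory for the discrete Hamiltonian mechanics of Lall and West~\cite{LaWe2006}, and identified the Bellman equation as a discrete Hamilton--Jacobi equation.
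For a discrete Lagrangian, the Bellman equation reads
\begin{equation}
  \label{eq:Bellman}
  \Jd^{k}(x)=\min_{y}\bigl[\Ld(x,y)+\Jd^{k+1}(y)\bigr].
\end{equation}
They also derived Bellman equations from a given continuous-time problem, by introducing variables at internal stages of each step.

This paper concerns the opposite direction.
Given Eq.~\eqref{eq:Bellman}, we look for a continuous-time optimal control problem whose optimal cost over one step is exactly $\Ld$.
Its state may contain $r$ internal variables in addition to the $n$ configuration variables.
We call such a problem a \emph{realization} of $\Ld$, and we call it \emph{regular} if its optimal trajectories can be chosen continuously in their endpoints (see Definition~\ref{def:realization}).
The number $n+r$ is the space dimension of the resulting Hamilton--Jacobi--Bellman equation.

\subsection{Interpolation of Twist Maps}
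The case $r=0$ is the interpolation problem for symplectic twist maps.
Moser~\cite{Mo1986} proved that a smooth monotone twist map of the annulus is the time-one map of a Hamiltonian that is convex in the momentum.
Bialy and Polterovich~\cite{BiPo1992} extended this to higher dimensions when the twist matrix $-D_1D_2\Ld$ is symmetric and positive definite.
Gol\'e~\cite{Go1994,Go2001} removed the symmetry assumption, but his Hamiltonian need not be convex, so that it does not give a minimization problem; see also the discussion by Bialy and MacKay~\cite{BiMa2004}.
Burago and Ivanov~\cite{BuIv2016} proved a related realization theorem for $C^\infty$-small perturbations of Finsler boundary distance functions.
In higher dimensions, action-minimizing orbits have accordingly been studied separately in continuous time~\cite{Ma1991} and in discrete time~\cite{GaTh2011,Za2023}.

Even if interpolation fails with $r=0$, one might expect a few internal variables to repair it.
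Indeed, a bounded supply of variables can be reused many times during a single step.

\subsection{Main Results}
We show that the number of internal variables must grow linearly with $n$.
Consider the smooth discrete Lagrangians on $\T^n$ with bounded Hessian and uniformly positive twist, and let $r(n)$ be the least integer such that each of them has a regular realization with at most $r(n)$ internal variables.
We prove that, for an absolute constant $\kappa>0$,
\begin{equation}
  \label{eq:main}
  \kappa\,n\le r(n)\le n\qquad\text{for all }n\ge2 .
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) is attained by a time-periodic Lagrangian that is strictly convex in the velocity.
It reproduces the solutions of Eq.~\eqref{eq:Bellman} over any number of steps.

The lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:linear}) is the main result.
It applies to all regular realizations, with arbitrary dynamics and running cost, and with the internal variables in any manifold.
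The examples are real-analytic, and their twist matrices can be made as close to the identity as we wish, at the price of a smaller $\kappa$.
They are defined by left discrete Hamiltonians with pair interactions along the edges of a graph.
For a connected graph of bounded degree and edge expansion $h$, we obtain $r>\eta_0h^2n-3$ with $\eta_0>0$ independent of the graph.

The idea is the following.
The optimal trajectories that pass through one state at one time determine a function $W$ of the initial momentum.
This function has large mean curvature at the beginning of the step and small mean curvature at the end.
If $r$ is small, a topological argument finds a state at which the curvature is intermediate and the initial momenta of the trajectories form a large set.
The interactions are designed to make these two properties incompatible.

Several ingredients have known origins.
The interactions come from Ornstein's $L^1$ non-inequality~\cite{Or1962}, in the form for separately convex functions found by Conti, Faraco, and Maggi~\cite{CoFaMa2005}; see also~\cite{KaWo2014}.
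Their use as an obstruction is in the spirit of Burago and Kleiner~\cite{BuKl1998} and McMullen~\cite{Mc1998}.
The topological step is a weak parametric relative of Gromov's waist inequality~\cite{Gr2003}, which we prove by adapting the Hessian descent of Subag~\cite{Su2021}.
The Lagrangian in the upper bound combines Ma\~n\'e's construction~\cite{Ma1992} with the magnetic embedding of Hamiltonian systems studied by Burby and Hirvijoki~\cite{BuHi2021}.

\subsection{Outline of the Paper}
Section~\ref{sec:mechanics} fixes the setting and defines realizations.
Section~\ref{sec:upper} proves the upper bound.
In Section~\ref{sec:graphs} we construct the discrete Hamiltonians, and in Section~\ref{sec:contact} we prove the estimate that excludes intermediate curvature.
Section~\ref{sec:lower} proves the lower bound and applies it to twist maps.
The two appendices contain the construction of the interaction profile and the topological lemma.

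\section{Discrete Mechanics and Its Realizations}
\label{sec:mechanics}
\subsection{Discrete Lagrangian Mechanics}
We work on the universal cover of $\T^n=\R^n/\Z^n$.
Vector norms are Euclidean and matrix norms are operator norms.
Let $\mathcal T_n$ be the class of smooth functions $\Ld:\R^n\times\R^n\to\R$ with bounded Hessian such that, for some $\alpha>0$,
\begin{equation*}
  \Ld(x+a,y+a)=\Ld(x,y)\quad(a\in\Z^n),
  \qquad
  -v\cdot D_1D_2\Ld(x,y)\,v\ge\alpha|v|^2\quad(v\in\R^n).
\end{equation*}
Such a function is superlinear in $y-x$, and the equations
\begin{equation}
  \label{eq:map}
  p=-D_1\Ld(x,y),\qquad p'=D_2\Ld(x,y)
\end{equation}
define an exact symplectic diffeomorphism $F:(x,p)\mapsto(y,p')$ of $T^*\T^n$, the \emph{twist map} of $\Ld$~\cite{Go2001}.
The first equation makes $(x,y)$ global coordinates on $T^*\R^n$.

\subsection{Discrete Hamiltonian Mechanics}
A system may also be specified by a left discrete Hamiltonian $H_{\rm d}^-(p,y)$~\cite{LaWe2006,OhBlLe2011}.
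When $H_{\rm d}^-$ is uniformly convex in $p$, the corresponding discrete Lagrangian is
\begin{equation}
  \label{eq:Legendre}
  \Ld(x,y)=\max_p\bigl[-p\cdot x-H_{\rm d}^-(p,y)\bigr].
\end{equation}
The maximizer is the initial momentum in Eq.~\eqref{eq:map}, and is determined by $x=-D_1H_{\rm d}^-(p,y)$.
In this case $(p,y)$ are global coordinates as well.

\subsection{Continuous-Time Realizations}
Let $N$ be a smooth $r$-dimensional manifold, not necessarily compact, and let $N_0,N_1\subset N$.
Consider an optimal control problem with state $z=(q,\xi)\in\R^n\times N$:
\begin{equation}
  \label{eq:OCP}
  \min\int_0^1\ell(t,z,u)\,dt,
  \qquad
  \dot z=f(t,z,u),
  \quad z(0)\in\{x\}\times N_0,
  \quad z(1)\in\{y\}\times N_1 .
\end{equation}
The minimum is taken over absolutely continuous curves and measurable controls, with values in a given set, for which the cost is integrable.
We make no assumptions on $f$ and $\ell$.
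The internal variables $\xi$ may be free or prescribed at the ends, according to the choice of $N_0$ and $N_1$.

\begin{definition}
  \label{def:realization}
  Problem~\eqref{eq:OCP} is a \emph{realization of $\Ld$ with $r$ internal variables} if its minimum equals $\Ld(x,y)$ for all $x,y\in\R^n$.
  It is \emph{regular} if one can choose optimal trajectories $z_t(x,y)=(q_t(x,y),\xi_t(x,y))$ that are continuous in $(t,x,y)$ and satisfy $q_t(x+a,y+a)=q_t(x,y)+a$ for $a\in\Z^n$.
\end{definition}

The last condition just says that the configuration moves on the torus.
We will use optimality only through the principle of dynamic programming.
For $\sigma=(x,y)$, let $S_t(\sigma)$ and $J_t(\sigma)$ be the costs of the chosen optimal process on $[0,t]$ and on $[t,1]$.
Two trajectories that meet can be concatenated, and so, for $\sigma'=(x',y')$,
\begin{equation}
  \label{eq:DP}
  z_t(\sigma)=z_t(\sigma')
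  \quad\Longrightarrow\quad
  \Ld(x,y')\le S_t(\sigma)+J_t(\sigma'),
\end{equation}
with equality if $\sigma=\sigma'$.

\section{Realization with $n$ Internal Variables}
\label{sec:upper}
The momentum itself can serve as the internal variable.

\begin{theorem}
  \label{thm:upper}
  Let $\Ld\in\mathcal T_n$.
  There is a smooth Lagrangian $L(t,z,\dot z)$ on the configuration space $\T^n\times\R^n\ni z=(q,p)$ with the following properties.
  \begin{enumerate}
  \item[(i)] It is $1$-periodic in $t$, it is a polynomial of degree two in $\dot z$ with positive definite leading part, and its Euler--Lagrange flow is complete.
  \item[(ii)] Every lifted curve satisfies $\int_0^1L\,dt\ge\Ld(q(0),q(1))$. For given $q(0)$ and $q(1)$, equality holds for exactly one curve, and these curves form a regular realization of $\Ld$.
  \item[(iii)] Let $T$ be a positive integer and $\Jd^T$ a continuous function on $\T^n$. If $J(t,q,p)$ is the optimal cost-to-go for $L$ with terminal cost $\Jd^T(q(T))$, then the solution of Eq.~\eqref{eq:Bellman} is $\Jd^k(q)=\min_pJ(k,q,p)$ for $0\le k\le T$.
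  \end{enumerate}
\end{theorem}

\begin{proof}
  As in~\cite{Go1994}, we first join the identity to $F$ by a Hamiltonian isotopy.
  Follow the free flow for unit time, and then the twist maps of $(1-s)\frac12|x-y|^2+s\Ld$ for $0\le s\le1$.
  All these maps are exact symplectic.
  After a change of time, we obtain a smooth flow $\varphi_t$ on $T^*\T^n$, with Hamiltonian $H_t$ and vector field $X_t$, such that $\varphi_1=F$ and $H_t=0$ for $t$ near $0$ and $1$.
  Let $\Theta=p\cdot dq$ and
  \begin{equation*}
    A_t\defeq\int_0^t\bigl(\Theta(X_s)-H_s\bigr)\circ\varphi_s\,ds,
    \qquad\text{so that}\qquad
    \varphi_t^*\Theta-\Theta=dA_t .
  \end{equation*}
  By Eq.~\eqref{eq:map}, we may add a function of time to $H_t$ so that $A_1=\Ld$ in the coordinates $(x,y)$.

  Let $\mathsf g$ be the complete metric $|dx|^2+|dy|^2$.
  The bounds that define $\mathcal T_n$ imply that $F^*\mathsf g$ is uniformly comparable to $\mathsf g$.
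  Take a smooth $\vartheta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$, and let $|\cdot|_t$ be the norm of $\mathsf g_t\defeq(1-\vartheta(t))\mathsf g+\vartheta(t)F^*\mathsf g$.
  For a large constant $M$, define
  \begin{equation*}
    L(t,z,\dot z)\defeq\frac M2\,\bigl((\varphi_t)_*\mathsf g_t\bigr)(\dot z-X_t,\dot z-X_t)+\Theta(\dot z)-H_t(z).
  \end{equation*}
  Since $(\varphi_t)_*\mathsf g_t=\mathsf g$ for $t$ near $0$ and $1$, this extends periodically in time.

  Write $z(t)=\varphi_t(\zeta(t))$. Then
  \begin{equation*}
    L=\frac M2|\dot\zeta|_t^2+\Theta(\dot\zeta)+\frac{d}{dt}A_t(\zeta(t)).
  \end{equation*}
  Along a solution of the Euler--Lagrange equations, the derivative of $|\dot\zeta|_t^2$ is $-\partial_t\mathsf g_t(\dot\zeta,\dot\zeta)$, which is bounded by a constant times $|\dot\zeta|_t^2$.
  The flow is therefore complete, and (i) follows.

  Let $\zeta(t)=(x_t,y_t)$, so that $q(0)=x_0$, $q(1)=y_1$, and $\Theta=-D_1\Ld\cdot dx$.
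  We have
  \begin{equation*}
    \int_0^1L\,dt-\Ld(x_0,y_1)
    =\frac M2\int_0^1|\dot\zeta|_t^2\,dt
    +\int_0^1\bigl[D_1\Ld(x_t,y_1)-D_1\Ld(x_t,y_t)\bigr]\cdot\dot x_t\,dt .
  \end{equation*}
  The last integral is at most $\|D_1D_2\Ld\|_\infty\|\dot x\|_{L^2}\|\dot y\|_{L^2}$ in absolute value.
  For large $M$, the right-hand side is thus nonnegative, and vanishes exactly when $\zeta$ is constant.
  This proves (ii), with $N_0=N_1=\R^n$.

  Summing (ii) over the steps gives $J(k,q,p)\ge\Jd^k(q)$.
  A minimizing sequence for $\Jd^k(q)$ satisfies the discrete Euler--Lagrange equations, and so lifts to an orbit of $F$.
  The corresponding trajectory of $X_t$ gives equality at every step, which proves (iii).
\end{proof}

\section{Discrete Hamiltonians on Graphs}
\label{sec:graphs}
\subsection{An Obstruction in the Plane}
We start with the interaction between two coordinates.
The following lemma is proved in Appendix~\ref{asec:profile}.

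\begin{lemma}
  \label{lem:profile}
  For every $\eps\in(0,1)$, there are a trigonometric polynomial $\beta(u,v)$ and a smooth function $w(u,v)$ on $\T^2$ such that
  \begin{equation*}
    |\beta_{uv}|\le\eps,\qquad|\beta_{uu}|\le500,\qquad
    w_{uu}\ge-1,\qquad w_{vv}\ge-1,\qquad
    \int_{\T^2}\beta_{uv}\,w_{uv}\ge100 .
  \end{equation*}
\end{lemma}

It is important that the bound on $\beta_{uu}$ does not depend on $\eps$.
We write $\beta^\lambda(u,v)\defeq\lambda^{-2}\beta(\lambda u,\lambda v)$, and we measure curvature by the second differences
\begin{equation*}
  \Delta_iW(p)\defeq W(p+e_i)+W(p-e_i)-2W(p).
\end{equation*}
The purpose of the interaction is to force, for functions on a square $Q=p^0+[-3,3]^2$, the implication
\begin{equation}
  \label{eq:implication}
  \Delta_1W(p^0)\le1\quad\Longrightarrow\quad\Delta_2W(p^0)<\tfrac12 .
\end{equation}

\begin{lemma}
  \label{lem:convex}
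  Let $W:Q\to\R$ be convex with Lipschitz gradient.
  If $100\,\partial_2^2W\le1+\det D^2W$ almost everywhere, then \eqref{eq:implication} holds.
\end{lemma}

\begin{proof}
  Suppose not.
  After a translation, a reflection, and the subtraction of an affine function, we may assume that $p^0=0$, $W\ge0=W(0)$, $W(\pm e_1)\le1$, and $W(e_2)\ge\frac14$.
  For $|u|\le\frac1{20}$, convexity gives
  \begin{equation*}
    W(u,0)\le\tfrac1{20},\qquad W(u,2)\ge2W(0,1)-W(-u,0)\ge\tfrac9{20}.
  \end{equation*}
  Hence $\partial_2W(u,-2)\le\frac1{40}$ and $\partial_2W(u,2)\ge\frac15$.
  The set
  \begin{equation*}
    O\defeq\bigl\{|p_1|\le\tfrac1{20},\ |p_2|\le2,\ \tfrac1{10}\le\partial_2W\le\tfrac15\bigr\}
  \end{equation*}
  therefore satisfies $\int_O\partial_2^2W=\frac1{100}$, and its area is at most $\frac25$.
  For $p\in O$ we have $1\ge W(\pm e_1)\ge(\pm1-p_1)\,\partial_1W(p)-\frac25$, so that $|\partial_1W(p)|\le\frac32$.
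  Since $W$ is convex, $\int_O\det D^2W$ is the area of $DW(O)$, which is at most $\frac3{10}$.
  Integrating the hypothesis over $O$ gives $1\le\frac25+\frac3{10}$, a contradiction.
\end{proof}

\begin{proposition}
  \label{prop:planar}
  Let $\beta$ be as in Lemma~\ref{lem:profile}, and let $\Lambda>0$.
  There is $\theta>0$ with the following property.
  Let $\lambda\ge1/\theta$ and $l\ge2$, and let
  \begin{equation}
    \label{eq:planarcost}
    c(p,y)=p_1y_1+p_2y_2+\beta^\lambda(p_1,y_2)+g(p,y),
    \qquad(p,y)\in\R^2\times\R^l,
  \end{equation}
  where $g$ is smooth and $|g|,|D_1g|,\|D_1D_2g\|\le\theta$.
  Suppose that $W:Q\to\R$ has Lipschitz gradient, that $y:Q\to\R^l$ is $\Lambda$-Lipschitz, and that for every $p\in Q$ the function $W-c(\cdot,y(p))$ attains its minimum over $Q$ at $p$.
  Then \eqref{eq:implication} holds.
\end{proposition}

\begin{proof}
  Suppose that there is a sequence of counterexamples with $\theta\to0$; we omit its index.
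  In the interior of $Q$ we have $DW(p)=D_1c(p,y(p))$.
  Translate the squares to the origin, subtract $(y_1,y_2)(p^0)$ from $(y_1,y_2)$, and subtract the corresponding affine function from $W$.
  Along a subsequence, $W$ then converges in $C^1$ to a function $\bar W$, and $(y_1,y_2)$ converges uniformly to $D\bar W$.
  The minimum property shows that $\bar W$ is convex, and $\bar W$ violates \eqref{eq:implication}.
  It suffices to show that $\bar W$ satisfies the hypothesis of Lemma~\ref{lem:convex}.

  Write $\{a,a'\}\defeq\partial_1a\,\partial_2a'-\partial_2a\,\partial_1a'$.
  Recall that these Jacobians converge in distributions when $a$ and $a'$ converge uniformly with bounded Lipschitz constants.
  For a smooth periodic $\phi$, write $[\phi]\defeq\phi(\lambda p_1,\lambda y_2(p))$ in the original variables.
  The functions $\lambda^{-1}[\phi]$ tend uniformly to zero and have bounded Lipschitz constants.

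  Almost everywhere, the matrix $D_1D_2c\;Dy=D^2W-D_1^2c$ is symmetric and positive semidefinite.
  It equals
  \begin{equation*}
    \begin{pmatrix}1&[\beta_{uv}]\\0&1\end{pmatrix}
    \begin{pmatrix}\partial_1y_1&\partial_2y_1\\ \partial_1y_2&\partial_2y_2\end{pmatrix}+O(\theta),
  \end{equation*}
  and so
  \begin{equation}
    \label{eq:symmetry}
    [\beta_{uv}]\,\partial_2y_2=\partial_1y_2-\partial_2y_1+O(\theta),
    \qquad
    \{y_1,y_2\}\ge-O(\theta).
  \end{equation}
  The chain rule gives
  \begin{align*}
    \partial_1\bigl(\lambda^{-1}[w_u]\bigr)&=[w_{uu}]+[w_{uv}]\,\partial_1y_2,\\
    \bigl\{\lambda^{-1}[w_v],y_1\bigr\}&=[w_{uv}]\,\partial_2y_1-[w_{vv}]\{y_1,y_2\}.
  \end{align*}
  Multiply the first relation in Eq.~\eqref{eq:symmetry} by $[w_{uv}]$ and insert these identities.
  Using $w_{uu},w_{vv}\ge-1$ and the second relation, we obtain
  \begin{equation}
    \label{eq:beforelimit}
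    [\beta_{uv}w_{uv}]\,\partial_2y_2
    \le1+\{y_1,y_2\}+\partial_1\bigl(\lambda^{-1}[w_u]\bigr)-\bigl\{\lambda^{-1}[w_v],y_1\bigr\}+O(\theta).
  \end{equation}
  The right-hand side tends to $1+\det D^2\bar W$ in distributions.
  For the left-hand side, write $\beta_{uv}w_{uv}=a+A_u+B_v$ with a constant $a\ge100$ and smooth periodic $A$ and $B$. Then
  \begin{equation*}
    [\beta_{uv}w_{uv}]\,\partial_2y_2
    =a\,\partial_2y_2+\bigl\{\lambda^{-1}[A],y_2\bigr\}+\partial_2\bigl(\lambda^{-1}[B]\bigr)
    \longrightarrow a\,\partial_2^2\bar W .
  \end{equation*}
  Thus $100\,\partial_2^2\bar W\le1+\det D^2\bar W$, as required.
\end{proof}

\subsection{Choice of the Interactions}
\label{ssec:choice}
From now on, fix an integer $d\ge1$ and $\eps\in(0,\frac1{10}]$, and set
\begin{equation*}
  K\defeq500\,d/\eps .
\end{equation*}
We need $4d$ interactions $\beta_1,\dots,\beta_{4d}$ that do not disturb each other.
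As seen from $\beta_k$, the later ones will have negligible mixed derivatives, and the earlier ones will be uniformly negligible.

We choose the profiles first, in the order $k=1,\dots,4d$.
Take $\eps_k>0$ with $\eps_k\le\eps/d$ and $\eps_k\le\theta_l/(2d)$ for all $l<k$.
Let $\hat\beta_k$ be given by Lemma~\ref{lem:profile} for $\eps_k$, and let $\theta_k$ be given by Proposition~\ref{prop:planar} for $\hat\beta_k$ and $\Lambda=2K$.

To choose the frequencies, we need an approximate form of the minimum property.
A \emph{planar pair} consists of $W:Q\to\R$ and $y:Q\to\R^{2d}$ such that $DW$ and $y$ are $2K$-Lipschitz and $|DW-(y_1,y_2)|\le1$.
Its \emph{defect} for a function $c$ is the average over $(p,p')\in Q\times Q$ of
\begin{equation}
  \label{eq:defect}
  \bigl(c(p',y(p))-c(p,y(p))-W(p')+W(p)\bigr)_+ .
\end{equation}

We now choose integers $\lambda_k$ and numbers $\delta_k>0$ in the reverse order $k=4d,\dots,1$.
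Take $\lambda_k\ge1/\theta_k$ so large that $\beta_k\defeq\hat\beta_k^{\lambda_k}$ satisfies
\begin{equation}
  \label{eq:frequencies}
  \|\beta_k\|_{C^1}\le\frac1{8d}\min\{1,\theta_1,\dots,\theta_{k-1},\delta_{k+1},\dots,\delta_{4d}\}.
\end{equation}
A \emph{cost of type $k$} is a function $p_1y_1+p_2y_2+\beta_k(p_1,y_2)+g$ on $\R^2\times\R^{2d}$, where $g$ is a sum of at most $2d$ terms $\beta_l(p_a,y_{a'})$ with $l>k$.
There are finitely many such costs, and Proposition~\ref{prop:planar} applies to each of them.
Choose $\delta_k$ so that
\begin{equation}
  \label{eq:deltak}
  \text{every planar pair with defect at most $2\delta_k$ for a cost of type $k$ satisfies \eqref{eq:implication}.}
\end{equation}
Such a number exists.
Otherwise, there are counterexamples for one cost whose defects tend to zero.
By periodicity, and after subtracting affine functions from $W$, we may assume that $p^0$, $y(p^0)$, and $W(p^0)$ are bounded.
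The Arzel\`a--Ascoli theorem then gives a counterexample with zero defect, which contradicts Proposition~\ref{prop:planar}.

Finally, set $\delta\defeq\min_k\delta_k$.
All these choices depend only on $d$ and $\eps$.

\subsection{The Discrete Hamiltonian of a Graph}
Let $\Gamma$ be a connected graph on $\{1,\dots,n\}$, with $n\ge2$ and degrees at most $d$.
Its edge expansion is
\begin{equation*}
  h\defeq\min_{0<|A|\le n/2}\frac{|\partial A|}{|A|}\in(0,d],
\end{equation*}
where $\partial A$ is the set of edges that leave $A$.
An \emph{arc} is an ordered pair $(i,j)$ of adjacent vertices.
Each arc shares a vertex with fewer than $4d$ others.
We may thus assign colors $k(i,j)\in\{1,\dots,4d\}$ so that distinct arcs with a common vertex have different colors.
Define
\begin{equation}
  \label{eq:Hd}
  H_{\rm d}^-(p,y)\defeq\frac K2|p|^2-c(p,y),
  \qquad
  c(p,y)\defeq p\cdot y+\sum_{\text{arcs }(i,j)}\beta_{k(i,j)}(p_i,y_j).
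\end{equation}
The matrix $D_1^2c$ is diagonal, and $D_1D_2c-I$ has at most $d$ nonzero entries in each row and column. Hence
\begin{equation}
  \label{eq:cbounds}
  \|D_1^2c\|\le\eps K,\qquad\|D_1D_2c-I\|\le\eps .
\end{equation}
Let $L_\Gamma$ be the discrete Lagrangian given by Eq.~\eqref{eq:Legendre}.
The coordinates are related by $x=D_1c(p,y)-Kp$, and so $-D_1D_2L_\Gamma=(KI-D_1^2c)^{-1}D_1D_2c$. It follows that
\begin{equation}
  \label{eq:twist}
  \|D_1D_2(KL_\Gamma)+I\|\le3\eps .
\end{equation}
The function $KL_\Gamma-\frac12|x-y|^2$ is real-analytic, and is invariant under $(x,y)\mapsto(x+a+Ka',y+a)$ for $a,a'\in\Z^n$.
In particular, $L_\Gamma\in\mathcal T_n$.

\section{Contact Sets}
\label{sec:contact}
Let $\mathcal W$ be the set of functions $W:\R^n\to\R$ with $K$-Lipschitz gradient.
For $W\in\mathcal W$, Eq.~\eqref{eq:cbounds} shows that
\begin{equation*}
  DW(p)=D_1c(p,y(p))
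\end{equation*}
determines a unique map $y:\R^n\to\R^n$, and that this map is $2K$-Lipschitz.
The \emph{contact set} of $W$ is the closed set
\begin{equation*}
  \mathcal C(W)\defeq\{p\in\R^n \mid W-c(\cdot,y(p))\text{ has a global minimum at }p\}.
\end{equation*}
We measure its size by $\E\dist(P,\mathcal C(W))^2$, where $P$ is a standard Gaussian vector in $\R^n$ and the distance to the empty set is infinite.
We write $\|\phi\|_2^2\defeq\E|\phi(P)|^2$.
By the Cauchy--Schwarz inequality,
\begin{equation}
  \label{eq:shift}
  \E|\phi(P+a)|\le e^{|a|^2/2}\|\phi\|_2\qquad(a\in\R^n).
\end{equation}
In this section, $C$ denotes constants that depend only on $d$ and $\eps$.

\subsection{Restriction to Coordinate Planes}
For an arc $(i,j)$ and a point $p^0\in\R^n$, consider the square $Q=p^0+[-3,3]e_i+[-3,3]e_j$.
Let $\mathcal D_{ij}(p^0)$ be the average of the quantity~\eqref{eq:defect} over $Q\times Q$, with $c$ as in Eq.~\eqref{eq:Hd}.

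\begin{lemma}
  \label{lem:arc}
  Let $W\in\mathcal W$. If $\Delta_iW(p^0)\le1$ and $\Delta_jW(p^0)\ge\frac12$, then $\mathcal D_{ij}(p^0)>\delta$.
\end{lemma}

\begin{proof}
  Let $k=k(i,j)$.
  Only the terms of $c$ that contain $p_i$ or $p_j$ contribute to the defect.
  They involve at most $2d$ coordinates of $y$, namely $y_i$, $y_j$, and those of the other neighbors of $i$ and $j$.
  These coordinates, padded with zeros if necessary, form a planar pair with $W|_Q$, because $|\partial_lW-y_l|\le\frac18$ by Eq.~\eqref{eq:frequencies}.
  The other arcs that start at $i$ or $j$ have colors different from $k$.
  If we discard those with colors less than $k$, we are left with a cost of type $k$, and the defect changes by at most $\delta_k$, again by Eq.~\eqref{eq:frequencies}.
  Now \eqref{eq:deltak} gives $\mathcal D_{ij}(p^0)>\delta_k$.
\end{proof}

A set at distance $\sqrt{\eta n}$ from a typical point may miss a typical coordinate square altogether.
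Nevertheless, a contact set of this size controls the defects on most squares.

\begin{lemma}
  \label{lem:mean}
  If $W\in\mathcal W$ and $\E\dist(P,\mathcal C(W))^2\le\eta n$ with $0<\eta\le1$, then
  \begin{equation*}
    \sum_{\text{\rm arcs }(i,j)}\E\,\mathcal D_{ij}(P)\le C\sqrt\eta\,n .
  \end{equation*}
\end{lemma}

\begin{proof}
  For $\hat p\in\mathcal C(W)$, let
  \begin{equation*}
    g_{\hat p}(p)\defeq W(p)-W(\hat p)-c(p,y(\hat p))+c(\hat p,y(\hat p)),
    \qquad
    G\defeq\inf_{\hat p\in\mathcal C(W)}g_{\hat p}.
  \end{equation*}
  Each $g_{\hat p}$ is nonnegative, vanishes at $\hat p$, and has $2K$-Lipschitz gradient.
  Therefore $g_{\hat p}(p)\le K|p-\hat p|^2$ and $|Dg_{\hat p}|^2\le4Kg_{\hat p}$.
  The second inequality says that $\sqrt{g_{\hat p}}$ is $\sqrt K$-Lipschitz, and hence so is $\sqrt G$. Thus
  \begin{equation}
    \label{eq:Gbound}
    \E\,G(P)\le K\eta n,\qquad\|DG\|_2^2\le4K^2\eta n .
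  \end{equation}

  For each $p$, choose $\hat p$ measurably from a countable dense subset of $\mathcal C(W)$ so that $g_{\hat p}(p)\le G(p)+\eta$, and set $\hat y(p)\defeq y(\hat p)$.
  We have $Dg_{\hat p}(p)=D_1c(p,y(p))-D_1c(p,\hat y(p))$.
  By Eq.~\eqref{eq:cbounds}, this gives $|y-\hat y|^2\le16K(G+\eta)$, and so
  \begin{equation}
    \label{eq:ybound}
    \|y-\hat y\|_2^2\le C\eta n .
  \end{equation}

  Let $p$ and $p'$ lie in one square for the arc $(i,j)$. Then
  \begin{equation*}
    c(p',\hat y(p))-c(p,\hat y(p))-W(p')+W(p)
    =g_{\hat p}(p)-g_{\hat p}(p')\le G(p)-G(p')+\eta .
  \end{equation*}
  Replacing $\hat y(p)$ by $y(p)$ changes the left-hand side by at most $C\sum_{l\sim(i,j)}|y_l(p)-\hat y_l(p)|$, where $l$ runs over the vertices adjacent to $i$ or $j$.
  Write $G(p)-G(p')$ as an integral along the segment, take the center of the square to be $P$, and use Eq.~\eqref{eq:shift}.
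  We obtain
  \begin{equation*}
    \E\,\mathcal D_{ij}(P)\le\eta+C\Bigl(\|\partial_iG\|_2+\|\partial_jG\|_2+\sum_{l\sim(i,j)}\|y_l-\hat y_l\|_2\Bigr).
  \end{equation*}
  When we sum over the arcs, each index occurs a bounded number of times.
  The claim follows from the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:Gbound} and~\eqref{eq:ybound}.
\end{proof}

\subsection{A Gap in the Mean Curvature}
Define the \emph{mean curvature} of $W$ by
\begin{equation*}
  m(W)\defeq\frac1n\sum_{i=1}^n\E\,\Delta_iW(P).
\end{equation*}
Writing $\Delta_iW(p)=\int_0^1[\partial_iW(p+se_i)-\partial_iW(p-se_i)]\,ds$ and using Eq.~\eqref{eq:shift}, we find
\begin{equation}
  \label{eq:mstable}
  |m(W)-m(W')|\le4n^{-1/2}\|DW-DW'\|_2 .
\end{equation}

\begin{proposition}
  \label{prop:gap}
  There is $\eta_0>0$, depending only on $d$ and $\eps$, such that every $W\in\mathcal W$ with
  $\E\dist(P,\mathcal C(W))^2\le\eta_0h^2n$ satisfies $m(W)<0.7$ or $m(W)>0.8$.
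\end{proposition}

\begin{proof}
  Let $\mu\defeq\frac1n\sum_i\Delta_iW$.
  Each $\Delta_iW$ is bounded by $K$ and is $2K$-Lipschitz, and so is $\mu$.

  Suppose that $0.6\le\mu(p)\le0.9$, and consider the sets of vertices
  \begin{equation*}
    A\defeq\{i \mid \Delta_iW(p)\le1\},\qquad B\defeq\{j \mid \Delta_jW(p)\ge\tfrac12\}.
  \end{equation*}
  They cover $\Gamma$, and each has at least $n/(10(K+1))$ elements.
  We claim that at least $hn/C$ arcs go from $A$ to $B$.
  If the complement of $A$ has at least $|B|/2$ elements, this follows from the definition of $h$, since that complement lies in $B$.
  Otherwise $|A\cap B|\ge|B|/2$.
  Each $i\in A\cap B$ has a neighbor $j$, and one of the arcs $(i,j)$ and $(j,i)$ goes from $A$ to $B$.
  This gives at least $|B|/4$ arcs, and proves the claim because $h\le d$.

  By Lemma~\ref{lem:arc}, $\sum\mathcal D_{ij}(p)\ge\delta hn/C$ at every such $p$.
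  Take $\eta_0\le d^{-2}$.
  Lemma~\ref{lem:mean} with $\eta=\eta_0h^2$ and Markov's inequality give
  \begin{equation*}
    \Prob\bigl(0.6\le\mu(P)\le0.9\bigr)\le C\sqrt{\eta_0}.
  \end{equation*}
  Let $\bar\mu$ be $\mu$ truncated to the interval $[0.6,0.9]$.
  The Gaussian Poincar\'e inequality yields
  \begin{equation*}
    0.09\;\Prob(\mu(P)<0.6)\,\Prob(\mu(P)>0.9)
    \le\operatorname{Var}\bar\mu(P)\le\|D\bar\mu\|_2^2\le4K^2C\sqrt{\eta_0}.
  \end{equation*}
  Hence one of the events $\{\mu(P)<0.6\}$ and $\{\mu(P)>0.9\}$ has probability at least $1-C\eta_0^{1/4}$.
  Since $|\mu|\le K$ and $m(W)=\E\,\mu(P)$, the result follows when $\eta_0$ is small.
\end{proof}

\section{The Number of Internal Variables}
\label{sec:lower}
\subsection{The Lower Bound}
The dimension of $N$ enters through the following lemma, which is proved in Appendix~\ref{asec:selection}.
Here $B_R$ is the closed ball of radius $R$ about the origin of $\R^n$.

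\begin{lemma}
  \label{lem:selection}
  For $n\ge k+2$, there is $R=R(n,k)$ with the following property.
  Let $Z$ be a compact subset of a smooth $k$-dimensional manifold.
  Let $C_\zeta\subset\R^n$, $\zeta\in Z$, be sets such that $\{(\zeta,p) \mid p\in C_\zeta\}$ is closed and $\E\dist(P,C_\zeta)^2>k+2$ for all $\zeta$.
  Then there is a continuous map $s:Z\to B_R$ with $s(\zeta)\notin C_\zeta$ for all $\zeta$.
\end{lemma}

\begin{theorem}
  \label{thm:lower}
  For $d\ge1$ and $\eps\in(0,\frac1{10}]$, there is $\eta_0>0$ such that the following holds.
  Let $\Gamma$ be a connected graph with $n\ge2$ vertices, degrees at most $d$, and edge expansion $h$.
  If $L_\Gamma$ has a regular realization with $r$ internal variables, then
  \begin{equation*}
    r\ge1\qquad\text{and}\qquad r>\eta_0h^2n-3 .
  \end{equation*}
\end{theorem}

\begin{proof}
  Take $\eta_0$ as in Proposition~\ref{prop:gap}, and so small that $8Kd\sqrt{\eta_0}<0.1$.
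  Set $\eta\defeq\eta_0h^2$; then $\eta<1$.
  We label the optimal trajectories by the coordinates $(p,y)$.
  For $\zeta=(t,\xi)\in[0,1]\times N$, define
  \begin{equation*}
    \Sigma_\zeta\defeq\{(p,y) \mid q_t(p,y)=0,\ \xi_t(p,y)=\xi\},
    \qquad
    C_\zeta\defeq\{p \mid (p,y)\in\Sigma_\zeta\text{ for some }y\}.
  \end{equation*}
  The function $q_t(p,y)-y$ is continuous and is $\Z^n$-periodic in $y$, so it is bounded when $p$ is bounded.
  Thus $y$ is bounded on the sets $\Sigma_\zeta$ when $p$ is bounded, uniformly in $\zeta$.
  In particular, $\{(\zeta,p) \mid p\in C_\zeta\}$ is closed.

  \smallskip
  \emph{Step 1. If $\Sigma_\zeta$ is nonempty, there is $W_\zeta\in\mathcal W$ such that $W_\zeta-c(\cdot,y)$ has a global minimum at $p$ for every $(p,y)\in\Sigma_\zeta$.}

  At $t=0$ we have $x=0$ on $\Sigma_\zeta$, that is, $D_1c(p,y)=Kp$.
  We take $W_\zeta=\frac K2|\cdot|^2$, and note that $W_\zeta-c(\cdot,y)$ is convex.
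  At $t=1$ we have $y=0$ on $\Sigma_\zeta$, and we take $W_\zeta=c(\cdot,0)$.
  By Eq.~\eqref{eq:frequencies}, these choices satisfy
  \begin{equation}
    \label{eq:ends}
    m(W_\zeta)=K\quad\text{if }t=0,\qquad|m(W_\zeta)|\le\tfrac12\quad\text{if }t=1 .
  \end{equation}
  Now let $0<t<1$.
  For $\sigma\in\Sigma_\zeta$, denote its coordinates by $x_\sigma,p_\sigma,y_\sigma$, and define
  \begin{equation*}
    W^-(p)\defeq\sup_{\sigma\in\Sigma_\zeta}\bigl[c(p,y_\sigma)-J_t(\sigma)\bigr],
    \qquad
    W^+(p)\defeq\inf_{\sigma\in\Sigma_\zeta}\bigl[S_t(\sigma)+p\cdot x_\sigma\bigr]+\frac K2|p|^2 .
  \end{equation*}
  For $\sigma,\sigma'\in\Sigma_\zeta$ and any $p$, Eqs.~\eqref{eq:Legendre} and~\eqref{eq:DP} give
  \begin{equation*}
    c(p,y_{\sigma'})-p\cdot x_\sigma-\frac K2|p|^2\le L_\Gamma(x_\sigma,y_{\sigma'})\le S_t(\sigma)+J_t(\sigma'),
  \end{equation*}
  with equalities when $\sigma=\sigma'$ and $p=p_\sigma$.
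  Hence $W^-\le W^+$, both functions are finite, and both equal $c(p_\sigma,y_\sigma)-J_t(\sigma)$ at $p_\sigma$.

  It remains to insert an element of $\mathcal W$ between them, which is Ilmanen's lemma (see~\cite{Be2010,AzLeMu2018}).
  Let $V$ be the convex envelope of $V^+\defeq W^++\frac K2|\cdot|^2$.
  It lies above the convex function $W^-+\frac K2|\cdot|^2$.
  It is also the infimum of the convex combinations $\sum_i\alpha_iV^+(\cdot+a_i)$ with $\sum_i\alpha_ia_i=0$.
  Since $V^+-K|\cdot|^2$ is concave, so is $V-K|\cdot|^2$.
  Therefore $W_\zeta\defeq V-\frac K2|\cdot|^2$ belongs to $\mathcal W$ and has the required property.

  In all cases, $C_\zeta\subset\mathcal C(W_\zeta)$, and $DW_\zeta(p)=D_1c(p,y)$ on $\Sigma_\zeta$.

  \smallskip
  Call $\zeta$ \emph{thick} if $\E\dist(P,C_\zeta)^2\le\eta n$.
  By Proposition~\ref{prop:gap}, the thick parameters form two disjoint sets: $Z_+$, where $m(W_\zeta)>0.8$, and $Z_-$, where $m(W_\zeta)<0.7$.

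  \smallskip
  \emph{Step 2. The sets $Z_+$ and $Z_-$ are closed.}

  Let $\zeta_\nu\to\zeta$ with each $\zeta_\nu$ thick.
  The function $\dist(p,C_\zeta)$ is lower semicontinuous in $\zeta$, so $\zeta$ is thick by Fatou's lemma.
  Fix $p$, let $p_\nu$ be a nearest point of $C_{\zeta_\nu}$ to $p$, and let $(p_\nu,y_\nu)\in\Sigma_{\zeta_\nu}$.
  Thickness bounds $p_\nu$, and hence $y_\nu$.
  Every limit point of $(p_\nu,y_\nu)$ lies in $\Sigma_\zeta$, so $DW_{\zeta_\nu}(p_\nu)-DW_\zeta(p_\nu)\to0$.
  It follows that
  \begin{equation*}
    \bigl(|DW_{\zeta_\nu}(p)-DW_\zeta(p)|-2K\dist(p,C_{\zeta_\nu})\bigr)_+\longrightarrow0
  \end{equation*}
  for every $p$.
  These functions are uniformly Lipschitz, so they also tend to zero in the norm $\|\cdot\|_2$.
  By Eq.~\eqref{eq:mstable},
  \begin{equation*}
    \limsup_\nu|m(W_{\zeta_\nu})-m(W_\zeta)|\le8K\sqrt\eta<0.1 .
  \end{equation*}
  Thus $\zeta_\nu$ and $\zeta$ lie in the same one of the two sets for large $\nu$.

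  By Eq.~\eqref{eq:ends}, the closed sets $Z_+\cup\{t=0\}$ and $Z_-\cup\{t=1\}$ are disjoint.
  Choose a continuous function $\chi$ on $[0,1]\times N$ equal to $-1$ on the first and to $1$ on the second.
  No zero of $\chi$ is thick.

  \smallskip
  \emph{Step 3. Conclusion.}

  Suppose first that $r=0$.
  Then $\xi_t$ is constant, and we may take $N$ to be a point.
  For each $(t,p)$, the bounded map $y\mapsto y-q_t(p,y)$ has a fixed point by Brouwer's theorem.
  So $C_\zeta=\R^n$ for every $\zeta$, and $\chi$ has no zero on $[0,1]$, which is absurd.

  Suppose next that $r+3\le\eta n$.
  Let $k=r+1$, so that $k+2\le\eta n\le n$, and take $R$ from Lemma~\ref{lem:selection}.
  Choose $R'$ such that $|q_t(p,y)-y|\le R'$ whenever $|p|\le R$.
  On the compact convex set $\mathcal B\defeq[0,1]\times B_R\times B_{R'}$, define $\zeta(t,p,y)\defeq(t,\xi_t(p,y))$.
  The set $Z\defeq\zeta(\mathcal B)\cap\{\chi=0\}$ is compact and contains no thick parameter.
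  Lemma~\ref{lem:selection} gives a continuous $s:Z\to B_R$ with $s(\zeta)\notin C_\zeta$, which we extend continuously to a map $[0,1]\times N\to B_R$.

  Let $\pi:\R\to[0,1]$ be the nearest-point projection.
  By Brouwer's theorem, the map
  \begin{equation*}
    (t,p,y)\longmapsto\bigl(\pi(t-\chi(\zeta)),\ s(\zeta),\ y-q_t(p,y)\bigr),
    \qquad\zeta=\zeta(t,p,y),
  \end{equation*}
  has a fixed point in $\mathcal B$.
  The values of $\chi$ at the ends exclude $t=0$ and $t=1$.
  Hence $\chi(\zeta)=0$ there, so that $\zeta\in Z$.
  Moreover $q_t(p,y)=0$, so that $s(\zeta)=p\in C_\zeta$.
  This contradicts the choice of $s$.
\end{proof}

\begin{corollary}
  \label{cor:linear}
  For every $\eps>0$ there is $\kappa>0$ with the following property.
  For every $n\ge2$, there is a real-analytic $\Ld\in\mathcal T_n$ with $\|D_1D_2\Ld+I\|\le\eps$ everywhere, all of whose regular realizations have at least $\kappa n$ internal variables.
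\end{corollary}

\begin{proof}
  There is $h_0>0$ such that, for every $n\ge2$, some graph on $n$ vertices has degrees at most $4$ and edge expansion at least $h_0$.
  Indeed, cubic expanders exist for all large even $n$~\cite{HoLiWi2006}; we attach one vertex for odd $n$, and use paths for the finitely many remaining values.
  Apply the construction with $d=4$ and with $\min\{\eps/3,1/10\}$ in place of $\eps$, and let $\Ld\defeq KL_\Gamma$.
  Eq.~\eqref{eq:twist} gives the bound on the twist matrix.
  Dividing the running cost by $K$ turns a realization of $\Ld$ into one of $L_\Gamma$.
  By Theorem~\ref{thm:lower}, $4r\ge r+3>\eta_0h_0^2n$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this proves Eq.~\eqref{eq:main}.

\begin{example}[Nearest-neighbor interactions]
  The periodic lattice $(\Z/l\Z)^3$ has $n=l^3$ vertices and edge expansion of order $1/l$.
  Every regular realization of its discrete Lagrangian therefore has at least a constant times $n^{1/3}$ internal variables.
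  Thus no bounded number of internal variables suffices even for short-range interactions in three-dimensional space.
\end{example}

\subsection{Application to Twist Maps}
A smooth Hamiltonian on $[0,1]\times T^*\T^{n+r}$ is \emph{Tonelli} if it is superlinear in the momentum, its Hessian in the momentum is positive definite, and its flow is complete.
We say that its time-one map has the \emph{twist property} if, on the universal cover, the initial and final configurations are global smooth coordinates on phase space.

\begin{corollary}
  \label{cor:Moser}
  Let $n\ge2$, and let $F$ be the twist map of the discrete Lagrangian in Corollary~\ref{cor:linear}.
  Suppose that the time-one map of a Tonelli Hamiltonian on $T^*\T^n\times T^*\T^r$ has the twist property and restricts to $F$ on $T^*\T^n\times\{(0,0)\}$.
  Then $r\ge\kappa n$.
  In particular, $F$ itself is not the time-one map of a Tonelli Hamiltonian.
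\end{corollary}

\begin{proof}
  Lift the flow to the universal cover.
  On $T^*\R^n\times\{(0,0)\}$, its time-one map differs from the map in Eq.~\eqref{eq:map} by a fixed integer translation.
  We remove this translation by passing to a uniformly moving frame, which preserves the Tonelli property.
  By the twist property, any two configurations are joined in unit time by exactly one extremal, and it depends continuously on them.
  Minimizers exist and are extremals~\cite{Ma1991}, so this extremal is the minimizer.
  Its action from $(x,0)$ to $(y,0)$ has differential $p'\cdot dy-p\cdot dx=d\Ld$.
  After adding a constant to the Lagrangian, we obtain a regular realization of $\Ld$ with $N=\R^r$ and $N_0=N_1=\{0\}$.
\end{proof}

\begin{remark}
  Regularity is used both in the closedness of the sets $C_\zeta$ and in the fixed point argument.
  We make no claim about realizations in which every choice of optimal trajectories is discontinuous.
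\end{remark}

\section{Conclusion and Future Work}
For discrete Lagrangians with bounded Hessian and uniformly positive twist, the discrete Hamilton--Jacobi equation can always be recovered from a continuous-time problem in twice as many variables.
For regular realizations, an increase proportional to the dimension is unavoidable in the worst case, even when the twist matrix is close to the identity.
This gives a quantitative sense in which discrete mechanics is more general than sampled continuous-time mechanics.

The following questions remain open:
\begin{itemize}
\item \emph{The constant}:
  Our $\kappa$ comes from compactness arguments and is not explicit.
  We do not know whether $r(n)/n$ tends to $1$.
  \smallskip
\item \emph{Dependence on the graph}:
  We do not know whether the exponent of $h$ in Theorem~\ref{thm:lower} is optimal.
  A bound of order $hn$ would give unbounded growth for planar lattices as well.
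  \smallskip
\item \emph{Realization up to conjugacy}:
  Our obstruction is attached to the discrete Lagrangian.
  It does not decide whether every twist map is symplectically conjugate to the time-one map of a Tonelli Hamiltonian.
\end{itemize}

\appendix

\section{The Interaction Profile}
\label{asec:profile}
The function $w$ below is a smooth version of the staircase constructions in~\cite{CoFaMa2005,KaWo2014}.
We build $\beta$ from the same pieces with different weights.

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
  Choose an integer $M$ with $1300\le\eps M\le1400$, and $\alpha\in(0,1)$ with $\alpha^M\ge\frac12$.
  Let $\rho$ be a smooth, odd, $1$-periodic function with $|\rho|\le1$ that equals $1$ on an open interval $I$ of length greater than $\alpha/2$.
  Let $\tilde\rho$ be a periodic function with $\tilde\rho''=\rho$, and set $\ell_k\defeq u+(-1)^kv$.

  For $k=1,\dots,M$, we choose smooth functions $\chi_k:\T^2\to[0,1]$ and large integers $\nu_k$, and we set
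  \begin{equation*}
    r_k\defeq\chi_k\,\rho(\nu_k\ell_k),\qquad g_k\defeq\nu_k^{-2}\chi_k\,\tilde\rho(\nu_k\ell_k).
  \end{equation*}
  Start with $\chi_1=1$.
  Suppose that $\chi_k=1$ on an open set $V_k$ of area at least $(\alpha/2)^{k-1}$.
  As $\nu_k\to\infty$,
  \begin{equation}
    \label{eq:gk}
    D^2g_k=r_k\begin{pmatrix}1&(-1)^k\\(-1)^k&1\end{pmatrix}+o(1)\ \text{ uniformly},
    \qquad
    \int r_lr_k=o(1)\quad(l<k).
  \end{equation}
  Moreover, for large $\nu_k$ we have $\int r_k^2\ge2(\alpha/2)^k\ge2^{-k}$, and the open set $U_k\defeq V_k\cap\{\nu_k\ell_k\in I+\Z\}$ has area greater than $(\alpha/2)^k$.
  Fix such a $\nu_k$.
  Choose $\chi_{k+1}$ supported in $U_k$ and equal to $1$ on an open set of area at least $(\alpha/2)^k$.
  In this way, all the errors in Eq.~\eqref{eq:gk} can be made as small as we wish.

  Since $r_k=1$ on the support of $r_{k+1}$, the sequence $(r_1,\dots,r_M)$ has at each point the form $(1,\dots,1,a,0,\dots,0)$ with $|a|\le1$. Consequently,
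  \begin{equation*}
    \Bigl|\sum_k(-1)^kr_k\Bigr|\le2,\qquad
    \Bigl|\sum_kr_k\Bigr|\le M,\qquad
    \sum_k2^{k-1}r_k\ge-1 .
  \end{equation*}
  Define $\beta\defeq\frac\eps3\sum_kg_k$ and $w\defeq\sum_k2^{k-2}g_k$.
  Up to arbitrarily small errors, we have $|\beta_{uv}|\le2\eps/3$, $|\beta_{uu}|\le1400/3$, $w_{uu},w_{vv}\ge-\frac12$, and
  \begin{equation*}
    \int\beta_{uv}w_{uv}=\frac\eps3\sum_k2^{k-2}\int r_k^2\ge\frac{\eps M}{12}>108 .
  \end{equation*}
  All the required inequalities thus hold strictly, and they persist when $\beta$ is approximated in $C^2$ by a trigonometric polynomial.
\end{proof}

\section{Avoiding a Family of Small Sets}
\label{asec:selection}
The hypothesis of Lemma~\ref{lem:selection} says that the squared distance to $C_\zeta$ is large at the origin after it has been smoothed by the heat flow.
We undo the smoothing gradually.
As in~\cite{Su2021}, we compensate at each step by moving in a direction in which the Hessian is large and the gradient is small.
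Making this choice continuous in $\zeta$ costs only $k+1$ eigenvalues.

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
  For $R$ large in terms of $n$ and $k$, every set $A\subset\R^n$ with $\E\dist(P,A)^2>k+2$ satisfies
  \begin{equation*}
    \E\dist\bigl(P,A\cup\{|p|\ge R\}\bigr)^2>k+\tfrac32 .
  \end{equation*}
  Indeed, along a sequence of counterexamples with $R\to\infty$, Fatou's lemma shows that $\dist(0,A)$ is bounded.
  Dominated convergence then shows that the difference of the two expectations tends to zero, which is impossible.

  Fix such an $R$, let $C'_\zeta\defeq C_\zeta\cup\{|p|\ge R\}$, and embed the parameter manifold in a Euclidean space.
  Define
  \begin{equation*}
    f_\zeta(p)\defeq\inf\bigl\{|p-p'|^2+M|\zeta-\zeta'| \bigm| \zeta'\in Z,\ p'\in C'_{\zeta'}\bigr\}.
  \end{equation*}
  This function is bounded and Lipschitz in $(\zeta,p)$, it vanishes on $C'_\zeta$, and $f_\zeta-|\cdot|^2$ is concave.
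  As $M\to\infty$, it increases to $\dist(p,C'_\zeta)^2$.
  Since $Z$ is compact, we may fix $M$ so that $\E f_\zeta(P)>k+\frac32$ for all $\zeta$.
  It suffices to find a continuous $s:Z\to\R^n$ with $f_\zeta(s(\zeta))>0$.

  Let $u_\zeta(\tau,p)\defeq\E f_\zeta(p+\sqrt\tau P)$ for $\tau_0\le\tau\le1$, where $\tau_0\defeq1/(8n)$.
  All its derivatives in $(\tau,p)$ are bounded and are Lipschitz in $\zeta$. Moreover,
  \begin{equation}
    \label{eq:heat}
    \partial_\tau u=\tfrac12\tr D^2u,\qquad D^2u\le2I,\qquad u_\zeta(\tau_0,p)\le f_\zeta(p)+\tfrac18,
  \end{equation}
  the last by Jensen's inequality.

  Suppose that $s:Z\to\R^n$ is Lipschitz, and let $0<a\le\tau-\tau_0$.
  Denote by $g$ and $A$ the gradient and Hessian of $u_\zeta(\tau,\cdot)$ at $s(\zeta)$, and set
  \begin{equation*}
    \mu\defeq\frac{\tr A-2(k+1)-\frac14}{n-k-1},
    \qquad
    A'\defeq A-\mu I-a^{-2}gg^T .
  \end{equation*}
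  Since $A\le2I$, the $(k+2)$-th largest eigenvalue of $A$ exceeds $\mu$.
  Hence $A'$ has at least $k+1$ positive eigenvalues.
  Its positive part $\Pi(\zeta)$ is Lipschitz in $\zeta$ and has rank at least $k+1$.
  Locally in $\zeta$, we can select $k+1$ independent rows of $\Pi$, and so $\ker\Pi(\zeta)$ lies in an $(n-k-1)$-dimensional subspace with a Lipschitz frame.
  The union of these kernels over the $k$-dimensional parameter set is therefore a null set in $\R^n$.
  Choose $e$ outside it, and define the Lipschitz map
  \begin{equation*}
    v(\zeta)\defeq\sqrt{n-k-1}\;\frac{\Pi(\zeta)e}{|\Pi(\zeta)e|}.
  \end{equation*}
  Then $v\cdot A'v\ge0$, that is,
  \begin{equation*}
    v\cdot Av\ge\tr A-2(k+1)-\tfrac14+a^{-2}(g\cdot v)^2 .
  \end{equation*}
  We also have $\sqrt a\,g\cdot v+\frac1{2a}(g\cdot v)^2\ge-\frac12a^2$.
  Taylor's formula and Eq.~\eqref{eq:heat} now give
  \begin{align*}
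    u_\zeta(\tau-a,s+\sqrt a\,v)-u_\zeta(\tau,s)
    &=\sqrt a\,g\cdot v+\frac a2\,(v\cdot Av-\tr A)+O(a^{3/2})\\
    &\ge-\bigl(k+\tfrac98\bigr)a-O(a^{3/2}),
  \end{align*}
  where the implied constants do not depend on $s$, $\tau$, or $\zeta$.

  Start from $s=0$ at $\tau=1$, where $u>k+\frac32$, and take equal small steps down to $\tau_0$.
  We obtain a Lipschitz map $s$ with $u_\zeta(\tau_0,s(\zeta))\ge\frac38-O(\sqrt a)>\frac14$.
  By Eq.~\eqref{eq:heat}, $f_\zeta(s(\zeta))>0$.
\end{proof}

\end{document}
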